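\documentclass{article}

\usepackage{hyperref}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\VC}{\mathrm{VC}}
\newcommand{\PD}{\mathrm{Pdim}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\Ex}{\mathbb{E}}

\title{The Price of Duality for Combinatorial Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent By a bound of Assouad, a binary function class of VC-dimension $d$ has dual VC-dimension less than $2^{d+1}$. Kleer and Simon showed that, for the pseudo-dimension of classes with $K$ labels, this bound must be multiplied by a factor of order $K$. We ask which factor is needed for an arbitrary $\Psi$-dimension in the sense of Ben-David, Cesa-Bianchi, Haussler and Long, and whether a good choice of $\Psi$ can avoid it. We show that every $\Psi$-dimension that characterizes learnability needs a factor $\Omega(\log K)$, and that this order is attained. We also determine the factor for each individual $\Psi$, up to logarithms, as the best constant $\beta$ in an entropy inequality on the label set. For families of total maps it lies between $\Omega(\beta)$ and $O(\beta\log\beta)$, and both ends occur. On an infinite label set, no $\Psi$-dimension that distinguishes all labels admits any bound of Assouad's type.
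\end{abstract}

\section{Introduction}\label{sec:intro}

A class of functions from a set $Y$ to a set $Z$ of labels can be written as a matrix $A$ with one row for each function and one column for each point of $Y$. Transposing the matrix gives the \emph{dual class}. For $Z=\{0,1\}$, the learnability of a class is governed by its VC-dimension \cite{VC71}, and Assouad \cite{Assouad83} proved that the VC-dimension of the dual class satisfies
\begin{equation}\label{eq:assouad}
\VC^*(A)\le 2^{\VC(A)+1}-1 .
\end{equation}
This inequality is, for instance, the step that makes the size of the compression scheme of Moran and Yehudayoff \cite{MY16} a function of the VC-dimension alone.

Kleer and Simon \cite{KS23} examined what remains of \eqref{eq:assouad} when there are more than two labels. For the pseudo-dimension and $Z=\{0,\dots,K-1\}$ one has
\begin{equation}\label{eq:ks}
\PD^*(A)\le (K-1)\cdot\left(2^{\PD(A)+1}-1\right),
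\end{equation}
and they showed that a factor of order $K$ is necessary here.

The pseudo-dimension is one of many possible generalizations of the VC-dimension. Ben-David et al.\ \cite{BCHL95} associate a dimension $\Phi$ with every family $\Psi$ of maps $Z\to\{0,1,*\}$. Threshold maps give the pseudo-dimension, and other families give the graph dimension and the Natarajan dimension \cite{Natarajan89}. For finite $Z$, the dimension $\Phi$ characterizes learnability exactly when $\Psi$ is a \emph{distinguisher}, meaning that any two labels are separated by some member of $\Psi$. Kleer and Simon close their paper by observing that the proof of \eqref{eq:assouad} does not carry over to these dimensions \cite[Appendix A]{KS23}. This suggests the following question.
\begin{quote}
\emph{Is the factor in \eqref{eq:ks} a defect of the pseudo-dimension that a better distinguisher would avoid? Which property of $\Psi$ determines this factor?}
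\end{quote}

Let $\alpha(\Psi)$ be the least number such that $\Phi^*(A)\le\alpha(\Psi)\cdot(2^{\Phi(A)+1}-1)$ for all $A$. We answer the first part of the question by showing that
\begin{equation}\label{eq:min}
\min_\Psi\ \alpha(\Psi)=\Theta(\log K),
\end{equation}
where $\Psi$ ranges over all distinguishers on $K$ labels (Theorem~\ref{th:logK}). So the factor can be made exponentially smaller than in \eqref{eq:ks}, but it cannot be removed.

The answer to the second part is easiest to state when no member of $\Psi$ takes the value $*$. Let $\beta$ be the least total weight $\sum_\psi u_\psi$ of nonnegative coefficients for which the entropy inequality
\[
H(z)\le\sum_{\psi\in\Psi}u_\psi\,H(\psi(z))
\]
holds for every random label $z$. Then, for an absolute constant $c>0$,
\begin{equation}\label{eq:main}
c\cdot\beta\ \le\ \alpha(\Psi)\ \le\ 2\beta\log(4\beta)
\end{equation}
(Theorems~\ref{th:upper} and~\ref{th:lower}). Neither side can be improved by more than a constant factor (Theorem~\ref{th:tight}). When the value $*$ is allowed, \eqref{eq:main} continues to hold with a loss of $\log^2(2\beta)$ on the left. Finally, for every distinguisher on an infinite label set there is a class whose dimension is finite and whose dual dimension is infinite (Theorem~\ref{th:infinite}).

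\medskip
\noindent\textit{Outline.} Section~\ref{sec:prelim} fixes the notation and defines $\beta$ in general. Section~\ref{sec:known} collects earlier bounds and the results that we quote. Our theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Appendix~\ref{app:examples} contains two examples that explain the form of the statements.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $[n]_0=[n]\cup\{0\}$. Logarithms and the Shannon entropy $H$ are taken to base $2$, and $h$ is the binary entropy function. Except in Theorem~\ref{th:infinite} and its proof, the label set $Z$ is finite and $K=|Z|\ge2$. A \emph{matrix} is a map $A:X\times Y\to Z$, with rows indexed by $X$ and columns indexed by $Y$. Its transpose is $A^\top$.

A set $F\subseteq\{0,1,*\}^T$ \emph{shatters} $S\subseteq T$ if every pattern in $\{0,1\}^S$ is the restriction of a member of $F$. The VC-dimension of $F$ is the largest size of a shattered set.

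A \emph{substitution} is a map $\psi:Z\to\{0,1,*\}$. It \emph{separates} $z$ and $z'$ if $\{\psi(z),\psi(z')\}=\{0,1\}$. A set $\Psi$ of substitutions is a \emph{distinguisher} if any two distinct labels are separated by one of its members. We call $\Psi$ \emph{total} if none of its members takes the value $*$.

\begin{definition}[$\Psi$-dimensions \cite{BCHL95}]
A finite set $J\subseteq Y$ is \emph{$\Psi$-shattered} by $A$ if there are $\psi_y\in\Psi$, for $y\in J$, such that for every $b\in\{0,1\}^J$ some row $x$ satisfies $\psi_y(A(x,y))=b_y$ for all $y\in J$. The \emph{$\Psi$-dimension} $\Phi(A)$ is the supremum of the sizes of such sets. The \emph{uniform $\Psi$-dimension} $\Phi_U(A)$ is defined in the same way, except that all $\psi_y$ must be equal. The dual dimensions are $\Phi^*(A)=\Phi(A^\top)$ and $\Phi_U^*(A)=\Phi_U(A^\top)$.
\end{definition}

The quantities that we study are
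\[
D_\Psi(d)=\sup\{\Phi^*(A):\Phi(A)\le d\}
\qquad\text{and}\qquad
\alpha(\Psi)=\sup_{d\ge0}\frac{D_\Psi(d)}{2^{d+1}-1}.
\]

\begin{remark}
Some of our matrices have repeated rows, whereas the members of a function class are distinct. This makes no difference for $d\ge1$. Fix labels $z\ne z'$ and add, for each row $x$, a column with entry $z$ in row $x$ and $z'$ elsewhere. The rows become distinct, $\Phi^*$ does not decrease, and no new column belongs to a $\Psi$-shattered set of size two.
\end{remark}

Let $\mu$ be a probability distribution on $Z$ and let $\psi$ be a substitution. With $p_b=\mu(\psi^{-1}(b))$, we put
\[
H_\psi(\mu)=p_0\log\frac{p_0+p_1}{p_0}+p_1\log\frac{p_0+p_1}{p_1},
\]
where a term with $p_b=0$ is zero. If $\psi$ never takes the value $*$, this is the entropy of the bit $\psi(z)$ for $z\sim\mu$. In general it is K\"orner's entropy \cite{Korner86} of the complete bipartite graph between $\psi^{-1}(0)$ and $\psi^{-1}(1)$. A \emph{weighting} is a vector $u\in[0,\infty)^\Psi$, and $u(\Psi')=\sum_{\psi\in\Psi'}u_\psi$ for $\Psi'\subseteq\Psi$.

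\begin{definition}[Entropy covers]
A weighting $u$ is an \emph{entropy cover} if
\[
H(\mu)\le\sum_{\psi\in\Psi}u_\psi H_\psi(\mu)
\]
for every distribution $\mu$ on $Z$. The minimum of $u(\Psi)$ over all entropy covers is denoted by $\beta(\Psi)$.
\end{definition}

We will use an equivalent form of this definition. A \emph{coin assignment} $q$ specifies, for each $\psi\in\Psi$, positive numbers $q_\psi(0)$ and $q_\psi(1)$ with sum $1$. We always set $q_\psi(*)=1$. The next lemma is an instance of the standard duality between entropy inequalities and inequalities of Brascamp--Lieb type, see \cite{CCE09}.

\begin{lemma}\label{lem:kraft}
A weighting $u$ is an entropy cover if and only if every coin assignment $q$ satisfies
\begin{equation}\label{eq:kraft}
\sum_{z\in Z}w(z)\le1,\qquad\text{where}\quad w(z)=\prod_{\psi\in\Psi}q_\psi(\psi(z))^{u_\psi}.
\end{equation}
\end{lemma}

\begin{proof}
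By Gibbs' inequality, $H_\psi(\mu)=\inf_{q_\psi}\Ex_{z\sim\mu}\log(1/q_\psi(\psi(z)))$. Hence $u$ is an entropy cover if and only if $H(\mu)+\Ex_{z\sim\mu}\log w(z)\le0$ for all $\mu$ and $q$. By Gibbs' inequality again, the maximum of the left-hand side over $\mu$ equals $\log\sum_z w(z)$.
\end{proof}

Let $\tau(\Psi)$ be the size of a smallest distinguisher contained in $\Psi$. Then
\begin{equation}\label{eq:beta-tau}
\log K\le\beta(\Psi)\le\tau(\Psi)\le\binom K2 .
\end{equation}
For the first inequality, take $\mu$ uniform and use $H_\psi(\mu)\le1$. The second is Hansel's argument \cite{Hansel64}. Let $u$ be the indicator of a distinguisher $\Psi'\subseteq\Psi$ and toss the coins $q_\psi$, for $\psi\in\Psi'$, independently. Then $w(z)$ is the probability that every coin with $\psi(z)\neq *$ shows $\psi(z)$, and these events are disjoint.

\section{Known relations}\label{sec:known}

\subsection{Bounding the dual through the uniform dimension}

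Uniform dimensions obey Assouad's bound without any extra factor.

\begin{theorem}[{\cite{Assouad83}, \cite[Appendix A]{KS23}}]\label{th:uniform}
For every $\Psi$ and every matrix $A$, we have $\Phi_U^*(A)\le2^{\Phi_U(A)+1}-1\le2^{\Phi(A)+1}-1$.
\end{theorem}

The pigeonhole principle gives $\Phi(A)\le|\Psi|\cdot\Phi_U(A)$, see \cite{BCHL95}. Applying this to $A^\top$, one obtains
\begin{equation}\label{eq:trivial}
\alpha(\Psi)\le|\Psi| ,
\end{equation}
of which \eqref{eq:ks} is a special case. Ben-David et al.\ also show that the dimensions of any two distinguishers differ by a factor $O(\log K)$. Passing to a smallest distinguisher inside $\Psi$ therefore yields
\begin{equation}\label{eq:old}
\alpha(\Psi)=O(\tau(\Psi)\log K).
\end{equation}

The lower bounds that we are aware of concern particular dimensions. For the pseudo-dimension, Kleer and Simon \cite{KS23} prove that $D_\Psi(d)\ge(K-1)2^d$ for $d\ge2$. They also construct a $[0,1]$-valued matrix with $\PD(A)=1$ and $\PD^*(A)=\infty$, and they obtain related bounds for the fat-shattering dimension. Pabbaraju \cite{Pabbaraju24} observes that, with infinitely many labels, the dual DS-dimension is not bounded by any function of the DS-dimension.

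\subsection{Bounding size and covering numbers in terms of the VC-dimension}

By Sauer's lemma \cite{Sauer72}, a set $F\subseteq\{0,1\}^n$ of VC-dimension at most $v$ has at most $\sum_{i\le v}\binom ni$ members. This sum is at most $(en/v)^v$ for $1\le v\le n$, and at most $2^{h(v/n)n}$ for $v\le n/2$. We also need two covering bounds. The first is due to Haussler and the second to Alon, Hanneke, Moran and Waknine.

\begin{theorem}[{\cite{Haussler95}, \cite[Theorem 2.4]{AHMW26}}]\label{th:cover}
There is an absolute constant $C_0\ge1$ with the following property. Let $\pi$ be a distribution on a finite set $T$, let $r\ge1$ and $0<\varepsilon\le1/2$, and let $F\subseteq\{0,1,*\}^T$ have VC-dimension at most $r$. Then there is a set $G\subseteq\{0,1\}^T$ such that every $f\in F$ has some $g\in G$ with $\pi(\{t:f_t=1-g_t\})\le\varepsilon$, and
\begin{enumerate}
\item $\log|G|\le C_0\,r\log(1/\varepsilon)$ if $F\subseteq\{0,1\}^T$,
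\item $\log|G|\le C_0\,r\log^2(1/\varepsilon)$ in general.
\end{enumerate}
\end{theorem}

The cited papers state these bounds for uniform $\pi$. For general $\pi$, replace each coordinate $t$ by $\lceil|T|\pi(t)\rceil$ copies. This does not increase the VC-dimension, and the copies of $t$ have uniform measure at least $\pi(t)/2$. Now take a cover with accuracy $\varepsilon/4$ and let each of its members take a majority vote over the copies of each $t$.

\section{Our results}\label{sec:results}

In this section $\Psi$ is a distinguisher, $\beta=\beta(\Psi)$, and $c>0$ is an absolute constant. We begin with an upper bound in which $\beta\log\beta$ takes the place of $|\Psi|$.

\begin{theorem}\label{th:upper}
Every matrix $A$ satisfies $\Phi(A)\le2\beta\log(4\beta)\cdot\Phi_U(A)$. Consequently,
\[
\Phi^*(A)\le2\beta\log(4\beta)\cdot\left(2^{\Phi(A)+1}-1\right).
\]
\end{theorem}

By \eqref{eq:beta-tau}, this bound is at least as strong as \eqref{eq:old}, up to a constant. It can be almost quadratically stronger (Example~\ref{ex:tau}). Our main result is that it is nearly optimal for \emph{every} distinguisher.

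\begin{theorem}\label{th:lower}
Let $d\ge45\log K$.
\begin{enumerate}
\item If $\Psi$ is total, then $D_\Psi(d)\ge c\,\beta\cdot2^d$.
\item In general, $D_\Psi(d)\ge c\,\dfrac{\beta}{\log^2(2\beta)}\cdot2^d$.
\end{enumerate}
\end{theorem}

The assumption on $d$ is optimal up to the constant $45$ (Example~\ref{ex:range}). We do not know whether any loss is necessary in the second statement. It can be avoided when the bound is expressed in terms of $K$ alone, which gives \eqref{eq:min}.

\begin{theorem}\label{th:logK}
Every distinguisher on $K$ labels satisfies
\[
D_\Psi(d)\ge c\log K\cdot2^d\qquad\text{for all } d\ge45\log K.
\]
On the other hand, the distinguisher formed by the binary digits of the labels $0,\dots,K-1$ has $\alpha(\Psi)\le\lceil\log K\rceil$.
\end{theorem}

By Theorem~\ref{th:uniform}, the worst-case ratio $\sup_A\Phi(A)/\Phi_U(A)$ is at least $\alpha(\Psi)$. So these theorems also determine, up to the same logarithmic factors, the gap between the uniform and the non-uniform dimension of each distinguisher.

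The next result shows that, for total distinguishers, no better bounds in terms of $\beta$ exist.

\begin{theorem}\label{th:tight}
There are total distinguishers with arbitrarily large $\beta$ of each of the following two kinds.
\begin{enumerate}
\item $D_\Psi(d)\le\beta\cdot(2^{d+1}-1)$ for all $d$.
\item $D_\Psi(d)\ge c\,\beta\log(4\beta)\cdot2^d$ for all $d\ge45\log K$.
\end{enumerate}
\end{theorem}

Our last result extends the infinite gap that Kleer and Simon found for the pseudo-dimension to all distinguishers.

\begin{theorem}\label{th:infinite}
Let $\Psi$ be a distinguisher on an arbitrary label set $Z$. There is a matrix $A$ with $\Phi(A)<\infty$ and $\Phi^*(A)=\infty$ if and only if $Z$ is infinite.
\end{theorem}

\section{Proofs}\label{sec:proofs}

The upper bound is proved in Section~\ref{sec:upper}. The lower bounds pass through the value $\rho$ of a linear program. In Section~\ref{sec:tools} we turn an optimal solution of the dual program into a matrix with a large gap between $\Phi$ and $\Phi^*$. In Section~\ref{sec:lower} we turn an optimal solution of the program itself into an entropy cover. Sections~\ref{sec:tight} and~\ref{sec:infinite} contain the two remaining constructions.

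\subsection{Proof of Theorem~\ref{th:upper}}\label{sec:upper}

For $F\subseteq Z^n$, let $\psi(F)\subseteq\{0,1,*\}^n$ be obtained by applying $\psi$ to all entries. Let $\sh_\psi(F)$ be the number of subsets of $[n]$ shattered by $\psi(F)$. The empty set is counted, unless $F$ is empty. Pajor \cite{Pajor85} showed that a binary class has at most as many members as shattered sets. We need a weighted version for many labels. The splitting step \eqref{eq:split} is Pajor's, and it was used for partial classes in \cite{AHHM21}.

\begin{lemma}\label{lem:pajor}
If $u$ is an entropy cover and $\emptyset\ne F\subseteq Z^n$, then $|F|\le\prod_{\psi\in\Psi}\sh_\psi(F)^{u_\psi}$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$ both sides equal $1$. For $n\ge1$ and $z\in Z$, let $F_z=\{f\in Z^{n-1}:(f,z)\in F\}$. For $b\in\{0,1\}$, let $F_{\psi,b}$ be the union of the sets $F_z$ with $\psi(z)=b$. A set $S\subseteq[n-1]$ that is shattered by $\psi(F_{\psi,0})$ or by $\psi(F_{\psi,1})$ is shattered by $\psi(F)$. If it is shattered by both, then $\psi(F)$ also shatters $S\cup\{n\}$. Therefore
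\begin{equation}\label{eq:split}
\sh_\psi(F_{\psi,0})+\sh_\psi(F_{\psi,1})\le\sh_\psi(F).
\end{equation}
So we can choose $q_\psi(0),q_\psi(1)\ge0$ with sum $1$ such that $\sh_\psi(F_{\psi,b})\le q_\psi(b)\,\sh_\psi(F)$. Then
\[
\sh_\psi(F_z)\le q_\psi(\psi(z))\,\sh_\psi(F)
\]
for all $z$, including those with $\psi(z)=*$. By continuity, \eqref{eq:kraft} remains valid when some $q_\psi(b)$ vanish, with the convention $0^0=1$. Applying the induction hypothesis to the nonempty sets $F_z$, we get
\[
|F|=\sum_z|F_z|\le\sum_z\prod_\psi\big(q_\psi(\psi(z))\,\sh_\psi(F)\big)^{u_\psi}\le\prod_\psi\sh_\psi(F)^{u_\psi}.\qedhere
\]
\end{proof}

Let $v=\Phi_U(A)$, and suppose that $A$ $\Psi$-shatters a set of $n>v$ columns. Then $v\ge1$. The restrictions of the rows to these columns form a set $F\subseteq Z^n$ with $|F|\ge2^n$. No $\psi(F)$ shatters more than $v$ coordinates, so $\sh_\psi(F)\le(en/v)^v$. Lemma~\ref{lem:pajor} gives $2^n\le(en/v)^{v\beta}$. In terms of $x=n/v$, this reads
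\[
x\le\beta\log(ex)=\beta\log(4\beta)+\beta\log\frac{ex}{4\beta}\le\beta\log(4\beta)+\frac x2 .
\]
The last step uses $ey/2\le ey\ln2\le2^y$ with $y=x/(2\beta)$. Hence $x\le2\beta\log(4\beta)$, which is the first assertion. The second follows by applying the first to $A^\top$ and using Theorem~\ref{th:uniform}.

\subsection{A general lower bound construction}\label{sec:tools}

\begin{definition}[Cubes and cube covers]\label{def:cube}
Let $r\ge1$. A set $Q$ of $2^r$ labels is an \emph{$r$-cube} if there are $\psi_1,\dots,\psi_r\in\Psi$ such that $z\mapsto(\psi_1(z),\dots,\psi_r(z))$ maps $Q$ onto $\{0,1\}^r$. We write $r_Q=r$. For $\psi\in\Psi$, let
\[
m_\psi(Q)=\min_{b\in\{0,1\}}\frac{|Q\cap\psi^{-1}(b)|}{|Q|},
\]
and fix a bit $b_\psi(Q)$ that attains the minimum. A weighting $u$ is a \emph{cube cover} if
\begin{equation}\label{eq:cubecover}
\sum_{\psi\in\Psi}u_\psi\,m_\psi(Q)\ge r_Q\qquad\text{for every cube }Q.
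\end{equation}
The minimum of $u(\Psi)$ over all cube covers is denoted by $\rho=\rho(\Psi)$.
\end{definition}

Since $\Psi$ is a distinguisher, any two labels form a $1$-cube. For this cube, \eqref{eq:cubecover} says that
\begin{equation}\label{eq:pairs}
u(\{\psi:\psi\text{ separates }z\text{ and }z'\})\ge2\qquad\text{for all }z\ne z'.
\end{equation}
In particular $\rho\ge2$. We also have $\rho\le K^2$. To see this, choose a separating substitution for each pair of labels and add $2$ to its weight. Each pair inside a cube $Q$ then contributes at least $2/|Q|$ to the left-hand side of \eqref{eq:cubecover}, for a total of at least $|Q|-1\ge r_Q$.

We first round a solution of the dual program to a short list of cubes. Since $|\Psi|\le3^K$ and $3(e/4)^8<1/7$, we have
\begin{equation}\label{eq:union}
|\Psi|\cdot(e/4)^{8K}<1/4 .
\end{equation}

\begin{lemma}\label{lem:list}
There is a list of at most $16K^3$ cubes $Q_i$, not necessarily distinct, such that $\sum_i r_{Q_i}\ge4K\rho$ and $\sum_i m_\psi(Q_i)\le16K$ for all $\psi\in\Psi$.
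\end{lemma}

\begin{proof}
By linear programming duality there are numbers $x_Q\ge0$ with $\sum_Qx_Qr_Q=\rho$ and $\sum_Qx_Qm_\psi(Q)\le1$ for all $\psi$. Put $n_Q$ copies of $Q$ on the list, where the $n_Q$ are independent Poisson variables with means $8Kx_Q$.

Let $S_\psi=\sum_Qn_Qm_\psi(Q)$. As $2^m-1\le m$ on $[0,1]$, we have
\[
\Ex\,2^{S_\psi}=\exp\Big(8K\sum_Qx_Q\big(2^{m_\psi(Q)}-1\big)\Big)\le e^{8K}.
\]
Thus $\Pr[S_\psi>16K]\le(e/4)^{8K}$. By \eqref{eq:union}, the probability that this happens for some $\psi$ is below $1/4$. The sum $\sum_Qn_Qr_Q$ has mean $8K\rho$ and variance at most $8K\rho\log K$. By Chebyshev's inequality, it is below $4K\rho$ with probability at most $\log K/(2K\rho)\le1/4$. So some list satisfies both requirements. If $u$ is an optimal cube cover, then the length of this list is at most
\[
\sum_ir_{Q_i}\le\sum_\psi u_\psi\sum_im_\psi(Q_i)\le16K\rho\le16K^3.\qedhere
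\]
\end{proof}

The block matrices of \cite{KS23} consist of rows that vary independently over pairs of consecutive labels. The construction below differs in two ways. It uses arbitrary cubes in place of pairs, and it deletes the columns in which some substitution takes its rarer value too often. The deletion keeps the primal dimension small and costs only half of the dual dimension.

\begin{lemma}\label{lem:matrix}
If $d\ge45\log K$, then $D_\Psi(d)\ge\rho\cdot2^{d-7}$.
\end{lemma}

\begin{proof}
Note that $2^{d-3}\ge16K$. Repeat the list of Lemma~\ref{lem:list} exactly $\lfloor2^{d-3}/(16K)\rfloor\ge2^{d-4}/(16K)$ times. This gives cubes $Q_1,\dots,Q_N$, at most $16K^3$ of them distinct, such that
\[
R:=\sum_{i=1}^Nr_{Q_i}\ge\rho\cdot2^{d-6}\qquad\text{and}\qquad\sum_{i=1}^Nm_\psi(Q_i)\le2^{d-3}\quad\text{for all }\psi .
\]
Call a tuple $y\in Q_1\times\dots\times Q_N$ \emph{typical} if, for every $\psi\in\Psi$, there are at most $2^{d-2}$ indices $i$ with $\psi(y_i)=b_\psi(Q_i)$. For a uniformly random tuple and a fixed $\psi$, the number $S$ of such indices is a sum of independent indicators with mean at most $2^{d-3}$. Hence $\Ex\,2^S\le\exp(2^{d-3})$ and $\Pr[S>2^{d-2}]\le(e/4)^{2^{d-3}}$. By \eqref{eq:union}, more than half of the $2^R$ tuples are typical.

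Let $Y$ be the set of typical tuples, let $X=\{(i,l):i\in[N],\ l\in[r_{Q_i}]\}$, and define
\[
A((i,l),y)=y_i .
\]
So the $i$-th block of $A$ consists of $r_{Q_i}$ identical rows.

\medskip
\noindent\textbf{Claim 1:} $\Phi^*(A)\ge R/2$.

\smallskip
Apply to row $(i,l)$ the $l$-th of the substitutions that make $Q_i$ a cube. This maps the columns of $A$ injectively into $\{0,1\}^R$. The image has more than $2^{R-1}$ members, while $\sum_{j<R/2}\binom Rj\le2^{R-1}$. By Sauer's lemma, it shatters at least $R/2$ coordinates.

\medskip
\noindent\textbf{Claim 2:} $\Phi(A)\le d$.

\smallskip
Put $n=d+1$, and suppose that columns $y^1,\dots,y^n$ are $\Psi$-shattered by means of $\psi^1,\dots,\psi^n$. For each $p\in\{0,1\}^n$, choose a block $i(p)$ such that $\psi^j(y^j_{i(p)})=p_j$ for all $j$. The map $p\mapsto i(p)$ is injective. Associate with each cube $Q$ the pattern $\sigma(Q)=(1-b_{\psi^j}(Q))_{j\in[n]}$. We estimate the sum of Hamming distances
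\[
\Delta=\sum_{p\in\{0,1\}^n}\mathrm{dist}\big(p,\sigma(Q_{i(p)})\big)
\]
in two ways. The patterns $p$ and $\sigma(Q_{i(p)})$ differ in position $j$ exactly when $\psi^j(y^j_{i(p)})=b_{\psi^j}(Q_{i(p)})$. Since $y^j$ is typical, this happens for at most $2^{d-2}$ patterns $p$. Thus $\Delta\le n2^{d-2}=n2^n/8$.

On the other hand, by Hoeffding's inequality a Hamming ball of radius $n/4$ contains at most $e^{-n/8}2^n$ patterns. There are at most $16K^3$ different patterns $\sigma(Q_i)$, and $16K^3e^{-n/8}\le1/2$ because $n\ge45\log K$. So at least half of all patterns have distance more than $n/4$ from every $\sigma(Q_i)$. This gives $\Delta>n2^n/8$, a contradiction.

\medskip
The lemma follows from the two claims.
\end{proof}

\begin{remark}
The graph dimension comes from the $K$ indicators of single labels. The Natarajan dimension comes from $\binom K2$ substitutions, each of which separates one pair and maps all other labels to $*$. In these cases \eqref{eq:pairs} gives $\rho\ge K$ and $\rho\ge K(K-1)$, respectively. By \eqref{eq:trivial} and Lemma~\ref{lem:matrix}, their factors $\alpha(\Psi)$ are $\Theta(K)$ and $\Theta(K^2)$.
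\end{remark}

\subsection{Proofs of Theorems~\ref{th:lower} and~\ref{th:logK}}\label{sec:lower}

It remains to bound $\rho$ from below. Throughout this section, $u$ is a fixed cube cover with $u(\Psi)=\rho$. We identify a label $z$ with the vector $(\psi(z))_{\psi\in\Psi}\in\{0,1,*\}^\Psi$, so that sets of labels have a VC-dimension. For $g\in\{0,1\}^\Psi$ and $r\ge0$, define
\[
E(z,g)=\{\psi\in\Psi:\psi(z)=1-g_\psi\}\qquad\text{and}\qquad\Ball(g,r)=\{z\in Z:u(E(z,g))\le r\}.
\]
The point of a cube cover is that it forces small balls to have small VC-dimension.

\begin{lemma}\label{lem:ball}
The VC-dimension of $\Ball(g,r)$ is at most $r$. If $r<1$, then $\Ball(g,r)$ contains at most one label.
\end{lemma}

\begin{proof}
Every cube $Q\subseteq\Ball(g,r)$ satisfies
\[
r_Q\le\sum_\psi u_\psi m_\psi(Q)\le\sum_\psi u_\psi\frac{|Q\cap\psi^{-1}(1-g_\psi)|}{|Q|}=\frac1{|Q|}\sum_{z\in Q}u(E(z,g))\le r .
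\]
A set of labels that shatters $s\ge1$ substitutions contains an $s$-cube, and any two labels form a $1$-cube.
\end{proof}

We can therefore count the labels in a ball by halving the radius repeatedly, in the manner of Dudley's chaining \cite{Dudley78}. The bound on the VC-dimension halves along with the radius, so the costs of the steps form a convergent series.

\begin{lemma}\label{lem:chain}
For $1\le r\le\rho$ we have $\log|\Ball(g,r)|\le12C_0\,r\log^2(2\rho/r)$.
\end{lemma}

\begin{proof}
Let $r_i=r2^{-i}$. If $r_i\ge1$, apply the second part of Theorem~\ref{th:cover} to a ball of radius $r_i$, with $\pi=u/\rho$ and $\varepsilon=r_i/(2\rho)$. By Lemma~\ref{lem:ball}, this covers the ball by balls of radius $r_{i+1}$, and the logarithm of their number is at most
\[
C_0\,r_i\log^2(2\rho/r_i)\le C_0\,r\log^2(2\rho/r)\cdot(i+1)^22^{-i}.
\]
Once $r_i<1$, each ball contains at most one label. The claim follows from $\sum_{i\ge0}(i+1)^22^{-i}=12$.
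\end{proof}

A ball of radius $\rho$ contains all labels, so $\log K\le12C_0\rho$. Together with Lemma~\ref{lem:matrix}, this proves the lower bound in Theorem~\ref{th:logK}. The upper bound in that theorem is a case of \eqref{eq:trivial}.

For Theorem~\ref{th:lower}, we show that a multiple of $u$ is an entropy cover. Fix a coin assignment $q$, let $w(z)$ be defined from $u$ and $q$ as in \eqref{eq:kraft}, and put
\[
Z_t=\{z\in Z:w(z)\ge2^{-t}\}.
\]

\begin{lemma}\label{lem:levels}
Let $a=17+22C_0$ if $\Psi$ is total, and $a=12C_0\log^2(2\rho)$ otherwise. Then $|Z_t|\le2^{at}$ for every integer $t\ge1$.
\end{lemma}

\begin{proof}
Choose $g\in\{0,1\}^\Psi$ with $q_\psi(g_\psi)\ge1/2$ for all $\psi$, and let $\ell_\psi=\log(1/q_\psi(1-g_\psi))\ge1$. Every $z\in Z_t$ satisfies
\begin{equation}\label{eq:length}
\sum_{\psi\in E(z,g)}u_\psi\ell_\psi\le\log\frac1{w(z)}\le t .
\end{equation}
Hence $Z_t\subseteq\Ball(g,t)=\Ball(g,\min\{t,\rho\})$, and Lemma~\ref{lem:chain} settles the case in which $\Psi$ is not total.

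Now let $\Psi$ be total and $Z_t\ne\emptyset$. We remove the dependence on $\rho$ by performing each halving step on a part of $\Psi$ only. For both bits $b$ we have
\[
\log\frac1{q_\psi(b)}\ge\log\frac1{1-2^{-\ell_\psi}}\ge2^{-\ell_\psi}.
\]
Since $\Psi$ is total, any $z\in Z_t$ shows that $\sum_\psi u_\psi2^{-\ell_\psi}\le\log(1/w(z))\le t$. So the sets $\Psi_j=\{\psi:\ell_\psi\le j\}$, for integers $j\ge0$, satisfy
\begin{equation}\label{eq:part}
u(\Psi_j)\le t\,2^j .
\end{equation}
For $z\in Z_t$, let $e_j(z)=u(E(z,g)\setminus\Psi_j)$. This sequence is nonincreasing in $j$, and by \eqref{eq:length},
\[
\sum_{j\ge0}e_j(z)=\sum_{\psi\in E(z,g)}u_\psi\lceil\ell_\psi\rceil\le2t .
\]

Let $r_i=t2^{-i}$ and $n=\lfloor\log t\rfloor+1$. Then $n\le t$ and $r_n<1\le r_{n-1}$. For $0\le i<n$, let $j_i(z)$ be the least $j\ge0$ with $e_j(z)\le r_i/4$. We call $(j_0(z),\dots,j_{n-1}(z))$ the \emph{profile} of $z$. As $j_i(z)$ is the number of indices $j$ with $r_i<4e_j(z)$, summing a geometric series gives
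\begin{equation}\label{eq:profile}
\sum_{i<n}r_i\,j_i(z)=\sum_{j\ge0}\ \sum_{i<n:\ r_i<4e_j(z)}r_i\le\sum_{j\ge0}8e_j(z)\le16t .
\end{equation}
In particular, the entries of a profile add up to at most $16t$. The number of profiles is therefore at most $\binom{16t+n}{n}\le2^{17t}$.

Fix a profile $(j_0,\dots,j_{n-1})$ that occurs, and let $P$ be the set of labels in $Z_t$ with this profile. Let $i<n$, and let $P'\subseteq P$ be contained in some ball of radius $r_i$. We claim that $P'$ is covered by at most $2^{C_0r_i(j_i+i+2)}$ balls of radius $r_{i+1}$.

If $u(\Psi_{j_i})=0$, the ball with center $g$ suffices. Otherwise, restrict the members of $P'$ to the coordinates in $\Psi_{j_i}$. By Lemma~\ref{lem:ball}, the resulting set has VC-dimension at most $r_i$. Apply the first part of Theorem~\ref{th:cover} to it, with $\pi$ proportional to $u$ and $\varepsilon=2^{-(j_i+i+2)}$. Extend each vector of the cover to all of $\Psi$ by the values of $g$. For each $z\in P'$, one of these vectors differs from $z$ inside $\Psi_{j_i}$ on a set of weight at most $\varepsilon t2^{j_i}=r_i/4$, by \eqref{eq:part}. Outside $\Psi_{j_i}$ it differs from $z$ on a set of weight $e_{j_i}(z)\le r_i/4$. This proves the claim.

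We start from $P\subseteq\Ball(g,r_0)$ and apply the claim for $i=0,\dots,n-1$. The final balls contain at most one label each. By \eqref{eq:profile} and $\sum_{i\ge0}(i+2)2^{-i}=6$, we obtain
\[
\log|P|\le C_0\sum_{i<n}r_i(j_i+i+2)\le22C_0t .
\]
Summing $|P|$ over the profiles completes the proof.
\end{proof}

\begin{lemma}\label{lem:beta-rho}
With $a$ as in Lemma~\ref{lem:levels}, the weighting $(2a+2)u$ is an entropy cover.
\end{lemma}

\begin{proof}
The coin assignment $q$ was arbitrary, so by Lemma~\ref{lem:kraft} it suffices to show that $\sum_zw(z)^{2a+2}\le1$.

Let $z\ne z'$, and let $\Sigma$ be the set of substitutions that separate them. Then $u(\Sigma)\ge1$ by \eqref{eq:pairs}. The weighted inequality between the geometric and the arithmetic mean gives
\[
w(z)\le\prod_{\psi\in\Sigma}q_\psi(\psi(z))^{u_\psi/u(\Sigma)}\le\sum_{\psi\in\Sigma}\frac{u_\psi}{u(\Sigma)}\,q_\psi(\psi(z)).
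\]
Adding the same inequality for $z'$, we find that $w(z)+w(z')\le1$.

Let $z_0$ maximize $w$. Every other label then satisfies $w(z)\le1-w(z_0)$ and $w(z)\le1/2$. Group these labels according to the integer $t\ge1$ with $2^{-t-1}<w(z)\le2^{-t}$. By Lemma~\ref{lem:levels},
\[
\sum_{z\ne z_0}w(z)^{2a+1}\le\sum_{t\ge1}2^{a(t+1)}\,2^{-(2a+1)t}\le\sum_{t\ge1}2^{-t}=1 .
\]
It follows that
\[
\sum_zw(z)^{2a+2}\le w(z_0)+(1-w(z_0))\sum_{z\ne z_0}w(z)^{2a+1}\le1.\qedhere
\]
\end{proof}

If $\Psi$ is total, Lemma~\ref{lem:beta-rho} gives $\beta\le(36+44C_0)\rho$. Otherwise it gives $\beta\le26C_0\,\rho\log^2(2\rho)$. By treating the cases $\rho\ge\beta$ and $\rho<\beta$ separately, the latter implies $\rho\ge\beta/(26C_0\log^2(2\beta))$. Theorem~\ref{th:lower} now follows from Lemma~\ref{lem:matrix}.

\subsection{Proof of Theorem~\ref{th:tight}}\label{sec:tight}

For the first statement, let $K$ be a power of two and let $\Psi$ consist of the $\log K$ binary digits. Then $\beta=|\Psi|$ by \eqref{eq:beta-tau}, and \eqref{eq:trivial} applies.

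For the second statement we adapt an idea of Eisenstat and Angluin \cite{EA07}. They used random sets with small intersections to show that taking $m$-fold unions can multiply the VC-dimension by a factor of order $m\log m$.

Let $\lambda\ge1$ be an integer, let $m=2^{10\lambda}$, and let $Z=[\lambda m]\times[m]_0$. The family $\Psi$ consists of the following $\{0,1\}$-valued substitutions:
\begin{itemize}
\item for $i\in[\lambda m]$, the indicator $\psi_i$ of $\{i\}\times[m]$;
\item for $j\in[m]$, the indicator $\varphi_j$ of $[\lambda m]\times\{j\}$;
\item for $l\in[11\lambda]$, the map $\chi_l$ that sends $(i,j)$ to the $l$-th binary digit of $i-1$.
\end{itemize}
Since $\lambda m\le2^{11\lambda}$, the maps $\varphi_j$ and $\chi_l$ already form a distinguisher. By \eqref{eq:beta-tau}, we have $\log K\le\beta\le m+11\lambda\le2m$. Thus $\beta$ tends to infinity with $\lambda$, and $\beta\log(4\beta)\le26\lambda m$. Since $45\log K>11\lambda$, it is enough to prove that
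\begin{equation}\label{eq:goal}
D_\Psi(d)\ge\lambda m\,2^d/80\qquad\text{for all }d>11\lambda .
\end{equation}
Put $s=2^{d-1}$, $L=\lambda s$, $X=[\lambda m]\times[s]$ and $N=|X|=mL$.

\begin{lemma}\label{lem:design}
There is a family $\mathcal G$ of $L$-element subsets of $X$ such that
\begin{enumerate}
\item every subset of $X$ of size at least $N/4$ contains a member of $\mathcal G$, and
\item any two distinct members of $\mathcal G$ have fewer than $s$ common elements.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $8^LN$ subsets of size $L$ independently and uniformly. A fixed set of size at least $N/4$ contains a given draw with probability at least $(1/4-L/N)^L\ge8^{-L}$. So the first property fails with probability at most $2^Ne^{-N}<1/2$.

Two draws have at least $s$ common elements with probability at most $\binom Ls(L/N)^s\le2^Lm^{-s}=2^{-9L}$. So the second property fails with probability at most
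\[
(8^LN)^2\,2^{-9L}=m^2L^22^{-3L}\le2^{20\lambda-L}\le1/2,
\]
where we used $L\le2^L$ and $s\ge2^{11}$.
\end{proof}

Let $Y$ be the family of all unions of pairwise disjoint members of $\mathcal G$, including the empty union. For each $y\in Y$, fix one such decomposition and number its parts. There are at most $N/L=m$ parts. For $x=(i,k)\in X$, define
\[
A(x,y)=\begin{cases}(i,j)&\text{if $x$ lies in the $j$-th part of $y$,}\\ (i,0)&\text{if }x\notin y.\end{cases}
\]

\noindent\textbf{Claim 1:} $\Phi^*(A)\ge N/40$.

\smallskip
Applying $\psi_i$ to each row $(i,k)$ turns column $y$ into the indicator of the set $y$. By the first property of $\mathcal G$, we can remove members of $\mathcal G$ greedily from any subset of $X$ until fewer than $N/4$ elements remain. So every subset of $X$ is the union of a member of $Y$ and a set of size less than $N/4$. Therefore $|Y|\ge2^{(1-h(1/4))N}$. Since $1-h(1/4)>0.18>h(1/40)$, the claim follows from Sauer's lemma.

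\medskip
\noindent\textbf{Claim 2:} $\Phi(A)\le d$.

\smallskip
Suppose that $d+1$ columns are $\Psi$-shattered. After the substitutions, these columns are distinct, each has at least $2^d=2s$ ones, and any two have at least $s$ common ones. A substitution $\psi_i$ produces at most $s$ ones, so it is not used. The ones produced by a substitution $\varphi_j$ form a member of $\mathcal G$ or the empty set. By the second property of $\mathcal G$, at most one of the columns uses a substitution of this kind. The result of applying $\chi_l$ does not depend on the column, so each $\chi_l$ is used at most once. Hence $d+1\le1+11\lambda$, contrary to the choice of $d$.

\medskip
As $N/40=\lambda m2^d/80$, the two claims prove \eqref{eq:goal}.

\subsection{Proof of Theorem~\ref{th:infinite}}\label{sec:infinite}

If $Z$ is finite, then \eqref{eq:trivial} shows that no such matrix exists. Let $Z$ be infinite, and define cubes as in Definition~\ref{def:cube}. The second case below uses the bounded alternation argument that is familiar from model theory, see \cite[Chapter 2]{Simon15}.

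\begin{description}
\item[Case 1:] There is an $r$-cube for every $r$.

Let $A:\mathbb N\times Z\to Z$ be given by $A(x,z)=z$. All rows are equal, so $\Phi(A)=0$. The columns indexed by an $r$-cube $\Psi$-shatter any $r$ rows, so $\Phi^*(A)=\infty$.

\item[Case 2:] For some $r$ there is no $r$-cube.

Let $n=2^r$, and let $z_1,z_2,\dots$ be distinct labels. For any $i_1<\dots<i_n$, some pattern $p\in\{0,1\}^n$ differs from $(\psi(z_{i_1}),\dots,\psi(z_{i_n}))$ for all $\psi\in\Psi$, since otherwise these $n$ labels would form an $r$-cube. By Ramsey's theorem, we may pass to an infinite subsequence on which the same pattern $p$ works for all $i_1<\dots<i_n$. An alternating binary string of length $2n$ contains $p$ as a subsequence. Hence no sequence $\psi(z_1),\psi(z_2),\dots$ with $\psi\in\Psi$ has an alternating binary subsequence of length $2n$.

Define $A(i,y)=z_{2i-y_i}$ for $i\in\mathbb N=\{1,2,\dots\}$ and $y\in\{0,1\}^{\mathbb N}$. Applying to row $i$ a substitution that separates $z_{2i-1}$ and $z_{2i}$, we see that $\Phi^*(A)=\infty$.

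Suppose that $d\ge1$ columns are $\Psi$-shattered. Choose one row for each of the $2^d$ patterns and list these rows in increasing order. On these rows, each substituted column is a binary subsequence of some $\psi(z_1),\psi(z_2),\dots$, so it changes its value fewer than $2n$ times. Any two consecutive rows differ in some column. Therefore $2^d-1<2nd$, which bounds $d$ in terms of $n$. So $\Phi(A)<\infty$.
\end{description}

\appendix
\section{On the choice of the parameter and the range of $d$}\label{app:examples}

In view of \eqref{eq:ks} and \eqref{eq:old}, one might expect $\alpha(\Psi)$ to be roughly $\tau(\Psi)$, the number of substitutions needed to separate all labels. The first example shows that this is false.

\begin{example}\label{ex:tau}
For every $n\ge2$ there is a total distinguisher with $\tau(\Psi)>n^2-n$ and $\alpha(\Psi)=O(n\log^2n)$.
\end{example}

\begin{proof}
The labels are the pairs $(T,b)$, where $T$ is an $n$-element subset of $[n^2]$ and $b\in\{0,1\}$. Encode the sets $T$ by distinct binary strings of length $\lceil2n\log n\rceil$. Let $\Psi$ consist of the digits of this encoding and of the maps $\psi_j$, for $j\in[n^2]$, that send $(T,b)$ to $b$ if $j\in T$ and to $0$ otherwise.

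A distinguisher inside $\Psi$ must contain, for each $T$, some $\psi_j$ with $j\in T$. Hence $\tau(\Psi)>n^2-n$. On the other hand, every random label satisfies
\[
H(T,b)=H(T)+H(b\mid T)=H(T)+\frac1n\sum_jH(\psi_j(T,b)\mid T)\le H(T)+\frac1n\sum_jH(\psi_j(T,b)).
\]
By subadditivity of entropy, weight $1$ on each digit and weight $1/n$ on each $\psi_j$ form an entropy cover. Thus $\beta(\Psi)=O(n\log n)$, and Theorem~\ref{th:upper} applies.
\end{proof}

The second example shows that Theorem~\ref{th:lower} fails if $45$ is replaced by $1/2$.

\begin{example}\label{ex:range}
Let $K$ be a power of four, and let $\Psi$ consist of the indicators of all sets of at most $\sqrt K$ labels. Then $\beta(\Psi)=\Omega(\sqrt K)$, but $D_\Psi(d)=O(\log K\log\log K)\cdot2^d$ for all $d\le\frac12\log K$.
\end{example}

\begin{proof}
The uniform distribution gives $\beta(\Psi)\ge\log K/h(K^{-1/2})=\Omega(\sqrt K)$.

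Let $\Psi'\supseteq\Psi$ be the family of all maps $Z\to\{0,1\}$. Suppose that $d+1$ columns are $\Psi'$-shattered, and choose one row for each pattern. In each column, at most $2^d\le\sqrt K$ labels occur in the chosen rows and are mapped to $1$. Using the indicator of these labels, we see that the same columns are $\Psi$-shattered. It follows that $D_\Psi(d)\le D_{\Psi'}(d)$. Since $\beta(\Psi')\le\tau(\Psi')=\log K$, Theorem~\ref{th:upper} gives the stated bound.
\end{proof}

\end{document}
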